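# Ranking with Multiple Oracles under Weak Stochastic Transitivity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the exact ranking of $N$ items from noisy comparisons supplied by $M$ oracles of unknown, pair-dependent accuracy. The main theorem of Jin, Wu, Gu and Farnoud (2025) states that, under weak stochastic transitivity, $\widetilde O(N\sum_{i=2}^N H_{\sigma^{-1}(i),\sigma^{-1}(i-1)})$ queries suffice. Here $\sigma^{-1}(i)$ is the item of rank $i$, and $1/H_{i,j}$ is the mean squared gap of the oracles on the pair $(i,j)$. Their proof combines an imported analysis of median elimination with a charging argument over precision levels. We prove the same guarantee in about a page, using a simpler algorithm and only the Hoeffding and Chernoff inequalities. A pair is decided by counting the votes of randomly drawn oracles. The ranking is assembled in steps of fewer than $2N$ queries, each of which advances the comparison of an adjacent pair. The resulting bound has explicit constants and one fewer logarithmic factor.

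## 1. Introduction

Rankings of products, players or language models are often built from pairwise judgments made by many annotators, or *oracles*. The oracles may agree on the underlying order and still differ in reliability, and an oracle that separates one pair well may be nearly useless on another. The aim is to recover the order with few queries, without knowing whom to ask.

Under *weak stochastic transitivity* (WST), items that are far apart in the order can be arbitrarily hard to compare. An ordinary sorting algorithm may therefore stall on a comparison that was never needed. Jin et al. (2025, Theorem 5.2) show that the cost can nevertheless be bounded in terms of the adjacent pairs alone, with each pair measured by the mean *squared* gap of the oracles.

Their argument has two parts. The first is the comparison theorem of Saad et al. (2023). It reduces the gap vector to an effective sparsity and magnitude, searches a grid for these two parameters, and tracks the fraction of useful oracles through successive median eliminations. The second is an accounting of calls to this routine, with a separate precision level for every pair.

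We replace both parts. Our contributions are as follows:

1. We compare two items without selecting or eliminating oracles. The $k$-th randomly drawn oracle receives a number of queries proportional to $1/k$, and votes if its answers are clearly one-sided. The mean squared gap enters through the inequality $\lfloor x\rfloor\ge x-1$.

2. We schedule the comparisons without precision levels or transitive closure. While two remaining items are unbeaten, we give one query to every open comparison involving either of them. The worse of the two always has an open comparison with its immediate predecessor, and this alone bounds the number of steps.

3. Together, these give a self-contained proof of the upper bound for all $N$, $M$ and confidence levels, with no additional assumption and no knowledge of the gaps.

## 2. Related work

**Active ranking under WST.** Lou et al. (2022) proved the single-oracle bound, and Jin et al. (2025) extended it to multiple oracles. We know of no other proof of the multi-oracle theorem. From Lou et al. we take the plan of removing items from the top, probing pairs that contain an unbeaten item, and charging the work to adjacent pairs. To our recollection, a variant of their algorithm also interleaves sequential tests. Our change is to serve two unbeaten items in every step, so that the work spent on the true maximum needs no separate analysis.

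**Heterogeneous oracles.** The closest result to our pairwise test is Theorem 4.1 of Saad et al. (2023). Graf et al. (2025) treat a related detection problem by subsampling and Sequential Halving. Examining many random candidates briefly and a few at length is the idea of Levin's work investment strategy (Levin, 1987; see Goldreich, 2014). Budgets proportional to $1/k$ are familiar in best-arm identification, where $k$ is an estimated rank (Audibert et al., 2010; Abbasi-Yadkori et al., 2018). Here $k$ is merely the index of a random draw. Doubling the budget and amplifying confidence by voting are standard.

**Sorting with priced information.** Charikar et al. (2002) introduced sorting with a price for each comparison. Gupta and Kumar (2001) sort within a factor $O(N)$ of the total price of the adjacent pairs; see Goswami and Jacob (2027) for recent progress. Our Lemma A.2 is a guarantee of this kind for prices that are not known in advance. Querying a small set that must contain a necessary query is also the witness-set principle of computing under uncertainty (Bruce et al., 2005).

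Table 1: The two proofs of the WST upper bound.

| Component | Jin et al. (2025), with Saad et al. (2023) | This work |
|---|---|---|
| Parameters searched | Sparsity and gap magnitude | One budget |
| Choice of oracles | Subsampling, then median elimination | Independent uniform draws |
| Source of the squared gaps | Effective-sparsity inequality | $\lfloor x\rfloor\ge x-1$ |
| Ranking state | Transitive closure and precision levels | Outcomes of finished tests |
| Cost analysis | Charging by item, phase and level | Counting steps |

## 3. Preliminaries

There are $N\ge2$ items and $M\ge1$ oracles. A query to oracle $u$ about the pair $(i,j)$ names $i$ the winner with probability $p^u_{i,j}$, and $j$ with probability $p^u_{j,i}=1-p^u_{i,j}$. Each query uses fresh independent randomness.

**Assumption 3.1** (Common ranking)**.** There is a total order $\succ$ on the items such that $p^u_{i,j}\ge 1/2$ for every oracle $u$ whenever $i\succ j$.

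This is the ground-truth ranking provided by the consistency and WST assumptions of Jin et al., and it is the only consequence of them that we need. We list the items as $\sigma^{-1}(1)\succ\cdots\succ\sigma^{-1}(N)$.

**Hardness.** The gaps and the hardness of a pair are
$$
\Delta^u_{i,j}=\Big|p^u_{i,j}-\frac12\Big|,\qquad H_{i,j}=\frac{M}{\sum_{u=1}^M(\Delta^u_{i,j})^2}\in[4,\infty].
$$
We abbreviate $h_i=H_{\sigma^{-1}(i),\sigma^{-1}(i-1)}$. These adjacent hardnesses are taken to be finite, since otherwise the bound is vacuous. Other pairs may have infinite hardness.

**Concentration.** We use two textbook facts (see Dubhashi and Panconesi, 2009, Chapter 1). If $Z$ is a sum of $n\ge1$ independent $\pm1$ variables and $t>0$, Hoeffding's inequality gives
$$
\mathbb P(Z\le \mathbb EZ-t)\le e^{-t^2/(2n)}. \tag{3.1}
$$
If $V$ is a sum of independent indicators and $a>0$, the Chernoff bounds give
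$$
\mathbb P(V\ge 2a)\le e^{-a/3}\ \text{ if }\mathbb EV\le a,
\qquad
\mathbb P(V\le 2a/3)\le e^{-a/18}\ \text{ if }\mathbb EV\ge a. \tag{3.2}
$$

**Additional notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $L=\log(4M)$ throughout.

## 4. Main algorithms

`Rank` (Algorithm 1) keeps one paused test for every pair. To *advance* a test means to let it make one query and then run until it either returns or needs another query. A test is *open* until it returns an item. That item has then *beaten* the other.

**Algorithm 1** `Rank`$(N,\delta)$

```
1: S = [N]; create a paused test Vote(i, j, δ/N²) for each pair {i, j}
2: while S is not empty do
3:     U = the items of S not beaten by any item of S
4:     if |U| ≥ 2 then
5:         choose any two distinct items a, b of U
6:         advance once each open test on a pair in S containing a or b
7:     else if |U| = 1 then output the item of U and remove it from S
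8:     else stop and report failure
```

The test `Vote` (Algorithm 2) proceeds in rounds. Each execution of Lines 4–5 is called a *poll*. A poll with $n_k=0$ makes no query and casts no vote.

**Algorithm 2** `Vote`$(i,j,\eta)$

```
1: for r = 1, 2, ... do
2:     R_r = ⌈24 log(3r²/η)⌉; reset both vote counts to 0
3:     for each k in [M], repeat R_r times
4:         draw a uniform oracle; query it n_k = ⌊2^r / k⌋ times on (i, j)
5:         if one item leads by more than √(2 n_k L) wins, give it a vote
6:     if an item has more than R_r/2 votes, return it (either, if both do)
```

## 5. Main theoretical results

For $H\ge4$ and $\eta\in(0,1)$, define
$$
T(H,\eta)=32L^2H\left\lceil 24\log\frac{3\,(\log_2(16LH))^2}{\eta}\right\rceil .
$$
We begin with the guarantee for one pair, which is proved in Appendix B.1.

**Theorem 5.1** (Comparing two items)**.** *Let $i\succ j$ and $\eta\in(0,1)$. With probability at least $1-\eta$, `Vote`$(i,j,\eta)$ has both of the following properties:*

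1. *It never returns $j$.*
2. *If $H_{i,j}<\infty$, it returns $i$ after at most $T(H_{i,j},\eta)$ queries.*

The main theorem follows by a deterministic argument, completed in Appendix B.2.

**Theorem 5.2** (Ranking under WST)**.** *Under Assumption 3.1, let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs the true ranking and stops after at most*
$$
2N\sum_{i=2}^N T(h_i,\delta/N^2)=\widetilde O\Big(N\sum_{i=2}^N H_{\sigma^{-1}(i),\sigma^{-1}(i-1)}\Big)
$$
*queries.*

*Remark 5.3* (Logarithmic factors). Written out, the bound is
$$
O\Big(N\log^2(2M)\sum_{i=2}^N h_i\Big[\log\frac N\delta+\log\log(Lh_i)\Big]\Big).
$$
The per-pair cost in Jin et al. (2025, Equation B.5) has the same factors $\log^2M$ and $\log(N/\delta)$, and a further factor $\log h_i$. Thus nothing is lost inside the $\widetilde O$. As in their proof, correctness and the query bound hold on a single event of probability at least $1-\delta$.

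*Remark 5.4* (The change of algorithm). Jin et al. state their theorem for the algorithm `RMO-WST`. We prove the same guarantee for Algorithm 1, and do not reanalyze their pseudocode. For large $M$, that pseudocode needs some adjustment in any case. It starts every pair at precision level $\tau=1$, where `Compare` spends at least $M$ queries before it can answer `unsure`. On three items with noiseless adjacent pairs and a sufficiently nearly tied outer pair, its first sweep therefore costs at least $M$ queries with high probability, while the stated bound is polylogarithmic in $M$. Advancing tests one query at a time avoids this start-up cost.

## 6. Conclusion and future work

The multi-oracle WST bound follows from two counting arguments. One counts the combinations of oracle and sample size that are likely to produce a correct vote. The other counts the queries made on adjacent pairs. It would be interesting to know how far the factor $\log^2(2M)$ can be reduced by an equally short argument.

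**Limitations.** Like the original theorem, ours requires all oracles to share a ranking. We have not optimized constants or run experiments. The lower bounds of Jin et al. and their result under strong stochastic transitivity are separate theorems, which we do not address.

## References

ABBASI-YADKORI, Y., BARTLETT, P., GABILLON, V., MALEK, A. and VALKO, M. (2018). Best of both worlds: Stochastic & adversarial best-arm identification. In *Conference on Learning Theory*.

AUDIBERT, J.-Y., BUBECK, S. and MUNOS, R. (2010). Best arm identification in multi-armed bandits. In *Conference on Learning Theory*.

BRUCE, R., HOFFMANN, M., KRIZANC, D. and RAMAN, R. (2005). Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems* **38**.

CHARIKAR, M., FAGIN, R., GURUSWAMI, V., KLEINBERG, J., RAGHAVAN, P. and SAHAI, A. (2002). Query strategies for priced information. *Journal of Computer and System Sciences* **64** 785–819.

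DUBHASHI, D. and PANCONESI, A. (2009). *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press.

GOLDREICH, O. (2014). On multiple input problems in property testing. In *APPROX/RANDOM*.

GOSWAMI, M. and JACOB, R. (2027). An $O(k\log n)$ competitive algorithm for $k$-chromatic generalized sorting with priced information. arXiv:2612.45544.

GRAF, M., THUOT, V. and VERZELEN, N. (2025). Clustering items through bandit feedback: Finding the right feature out of many. arXiv:2503.11209.

GUPTA, A. and KUMAR, A. (2001). Sorting and selection with structured costs. In *IEEE Symposium on Foundations of Computer Science*.

JIN, T., WU, Y., GU, Q. and FARNOUD, F. (2025). Ranking with multiple oracles: From weak to strong stochastic transitivity. In *International Conference on Machine Learning*. PMLR 267.

LEVIN, L. A. (1987). One way functions and pseudorandom generators. *Combinatorica* **7** 357–363.

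LOU, H., JIN, T., WU, Y., XU, P., GU, Q. and FARNOUD, F. (2022). Active ranking without strong stochastic transitivity. *Advances in Neural Information Processing Systems* **35**.

SAAD, E. M., VERZELEN, N. and CARPENTIER, A. (2023). Active ranking of experts based on their performances in many tasks. In *International Conference on Machine Learning*. PMLR 202.

## A. Proof of technical lemmas

The first lemma describes a single round of `Vote`.

**Lemma A.1.** *Let $i\succ j$, and let $V_i$ and $V_j$ be the numbers of votes for the two items in round $r$. Then $\mathbb EV_j\le R_r/4$. If $2^r\ge 8LH_{i,j}$, then also $\mathbb EV_i\ge 3R_r/4$.*

*Proof.* Write $\Delta_u=\Delta^u_{i,j}$. Consider a poll with index $k$ and $n_k\ge1$, and condition on its oracle $u$. Let $Z$ be the number of wins of $i$ minus the number of wins of $j$. Its mean is $2n_k\Delta_u\ge0$, so (3.1) gives
$$
\mathbb P\Big(Z\le 2n_k\Delta_u-\sqrt{2n_kL}\Big)\le e^{-L}=\frac1{4M}. \tag{A.1}
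$$
In particular, each of the $MR_r$ polls votes for $j$ with probability at most $1/(4M)$. This proves the first claim.

For the second claim, put $x_u=2^r\Delta_u^2/(4L)$, and call $(u,k)\in[M]\times[M]$ *good* if $k\le x_u$. For a good pair we have $2^r/k\ge 4L/\Delta_u^2\ge1$. Rounding down loses at most a factor of two, so $n_k\ge 2L/\Delta_u^2$, or equivalently $2n_k\Delta_u\ge2\sqrt{2n_kL}$. By (A.1), such a poll votes for $i$ with probability at least $3/4$.

There are at least $M$ good pairs. If some $x_u\ge M$, that oracle alone supplies $M$ of them. Otherwise their number is
$$
\sum_{u=1}^M\lfloor x_u\rfloor\ \ge\ \sum_{u=1}^M x_u-M\ =\ \frac{2^rM}{4LH_{i,j}}-M\ \ge\ M .
$$
Each pair $(u,k)$ occurs in $R_r/M$ polls in expectation. Hence $\mathbb EV_i\ge M\cdot(R_r/M)\cdot\frac34$. ∎

The second lemma is deterministic and does not depend on how the tests work.

**Lemma A.2.** *Label the items so that $1\succ2\succ\cdots\succ N$. Suppose that no test returns the worse item of its pair, and that for each $i\ge2$ the test on $\{i-1,i\}$ returns within $T_i$ of its own queries. Then Algorithm 1 outputs $1,2,\dots,N$ after at most $2N\sum_{i=2}^NT_i$ queries.*

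*Proof.* The best item of $S$ always belongs to $U$. So the algorithm never reports failure, and it only ever removes the best remaining item. In particular, $S$ always has the form $\{t,\dots,N\}$.

Consider an execution of Line 6, with the chosen items named so that $a<b$. Since $a\le b-1$, the item $b-1$ lies in $S$. The test on $\{b-1,b\}$ is still open, because otherwise $b-1$ would have beaten $b$, contradicting $b\in U$. That test is therefore advanced.

Thus every execution of Line 6 spends a query on an adjacent pair, and there are at most $\sum_{i=2}^NT_i$ executions. Each makes fewer than $2N$ queries. Every other iteration removes an item, so the algorithm stops with the full ranking. ∎

## B. Proofs of theorems

For every test, draw in advance the oracles and answers of all polls in all rounds, independently across polls. This does not change the distribution of the execution. It fixes the complete run of each test, and Algorithm 1 only decides how much of that run is read.

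### B.1. Proof of Theorem 5.1

Within a round, $V_i$ and $V_j$ are each a sum of independent indicators. By Lemma A.1 and (3.2) with $a=R_r/4$, every round $r$ satisfies
$$
\mathbb P(V_j>R_r/2)\le e^{-R_r/12}\le\frac{\eta}{3r^2}.
$$
If $H=H_{i,j}$ is finite, let $s=\lceil\log_2(8LH)\rceil$. By Lemma A.1 and (3.2) with $a=3R_s/4$, round $s$ satisfies
$$
\mathbb P(V_i\le R_s/2)\le e^{-R_s/24}\le\frac\eta3 .
$$
These failure probabilities sum to at most $(\pi^2/18+1/3)\,\eta<\eta$. If none of the failures occurs, the test never returns $j$, and for finite $H$ it returns $i$ by the end of round $s$.

Round $r$ makes at most $R_r2^r\sum_{k=1}^M1/k\le R_r2^rL$ queries. Since $R_r$ is nondecreasing and $2^s\le16LH$, the first $s$ rounds make at most
$$
2^{s+1}LR_s\le 32L^2HR_s\le T(H,\eta)
$$
queries. ∎

### B.2. Proof of Theorem 5.2

There are fewer than $N^2$ tests, each run with $\eta=\delta/N^2$. By a union bound, the conclusions of Theorem 5.1 hold for all of them with probability at least $1-\delta$. On this event, Lemma A.2 applies with $T_i=T(h_i,\delta/N^2)$ and gives both the true ranking and the stated query bound. ∎
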